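# A Dimension-Free Online Algorithm for Joint Parameter and State Estimation in Unlabelled Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters usually need exponentially many particles in the dimension of the state. We remove this obstacle for populations of $M$ independent, strongly mixing Markov chains whose sensor does not see identities, however sharp that sensor is. Our algorithm, the Crowd Filter, uses the sensor only through Bayes updates for a single snapshot. We prove three results. (a) For every such sensor and data drawn from the model, the exact filter forgets exponentially fast, and $K$ particles give error $CK^{-c}$ at all times. (b) For log-concave sensors, which include noisy counts and multi-target detections in clutter, forgetting holds for every data sequence, and the likelihood of $n$ observations is estimated with relative variance $O(n/K)$ when $K\ge n$. The forgetting rates and the constants in the particle bounds depend only on the mixing constant of one individual. (c) For the latter sensors, the joint posterior of a static parameter and the whole population can be tracked in one pass, at a cost per step polynomial in $M$ and $\log t$, whenever the parameter posterior contracts at the usual rate.

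## 1 Introduction

Erol, Wu, Li and Russell [12] sought an online, nearly black-box algorithm for the posterior $p(\theta,x_t\mid y_{0:t})$ of a temporal model. Their Assumed Parameter Filter (APF) combines particles with assumed density filtering, and their largest benchmark is a population of migrating birds. Their guarantee lets the number of particles tend to infinity. For a population of $M$ individuals, APF can need $e^{\Omega(M)}$ particles (Section 3.1). We show that a different combination of the same two ingredients has particle error bounds that do not involve $M$.

**Population models:** Let $E$ be a standard Borel space with probability measures $\lambda_t$. The individuals start independently from $\lambda_0$ and move independently, with transition density $P_t(u,v)$ with respect to $\lambda_t$. Throughout, one individual satisfies the classical strong mixing condition, for some $R\ge2$:

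$$R^{-1}\le P_t(u,v)\le R. \tag{A1}$$

The state $X_t=(X_t^1,\dots,X_t^M)$ lists the individuals in a fresh random order at each time. Its transition density is therefore a permanent, $\operatorname{per}[P_t(x^i,x'^j)]/M!$. Given the states, the observations are independent with densities $h_t(y\mid x)$ that are symmetric in the coordinates of $x$. We call $h_t$ the *sensor* and write $\pi_t$ for the law of $X_t$ given $Y_{0:t}$.

**Existing inference algorithms:** The classical stability theory of filters and particle filters [1, 8] applies with $R^M$ in place of $R$, so its bounds deteriorate exponentially in $M$. Rebeschini and van Handel obtain dimension-free bounds for local marginals of weakly coupled lattice models with local sensors [19]. They also show that conditioning can destroy stability in infinite dimensions [20]. Here the sensor may couple all individuals arbitrarily strongly, and the target is their whole joint law.

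Variational methods for aggregate counts [21, 22] and for multi-scan data association [25] scale well, but they do not converge to the exact posterior. Oh, Russell and Sastry [18] give a polynomial-time scheme for data association in a single scan. Barvinok and Samorodnitsky [2] approximate balanced multidimensional permanents, which correspond to a fixed number of scans, within a factor $M^{O(1)}$. Han and Niles-Weed [13] prove a dimension-free $\chi^2$ bound for a single permutation mixture, a static precursor of the phenomenon used here. We know of no earlier forgetting rate or particle bound for these models that is uniform in $M$ and $E$.

**Notation:** Constants $C,c>0$ and $\rho\in(0,1)$ depend only on $R$ unless stated otherwise, and may change from line to line. We write $\mu(\varphi)=\int\varphi\,d\mu$. A *tilt* is a function $z:E\to(0,\infty)$ with $\log z$ bounded, and $z^\otimes(x)=\prod_iz(x^i)$. Costs are counted in exact real arithmetic.

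## 2 The Crowd Filter

Given $y_t$, define

$$H_t(dx)=h_t(y_t\mid x)\,\lambda_t^{\otimes M}(dx),\qquad f_t(z)=H_t(z^\otimes),\qquad H_t^z=\frac{z^\otimes H_t}{f_t(z)}.$$

Thus $H_t^z$ is the posterior for one snapshot under an i.i.d. prior. The black box is a *snapshot oracle*. Given a tilt $z$, it returns $f_t(z)$, the one-individual marginal $\mu_t^z$ of $H_t^z$, and a sample from $H_t^z$. We also assume that integrals over the state of one individual can be computed.

The main idea is that a suitably rescaled transition permanent has order one on typical pairs of configurations. We describe the rescaling by a *frame*. This consists of probability measures $m_t$ on $E$, kernels $p_t$, and symmetric probability measures $\Pi_t$ on $E^M$, for times $0,\dots,n$, such that

$$R^{-4}\le p_t\le R^4,\qquad m_t(p_t(u,\cdot))=m_{t-1}(p_t(\cdot,v))=1\quad\text{for all }u,v, \tag{1}$$

$$\Pi_t(\psi^\otimes)\le e\cdot m_t(\psi)^M\quad\text{for every tilt }\psi. \tag{2}$$

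For a frame, put

$$G_t(x,x')=\frac{\operatorname{per}[p_t(x^i,x'^j)]}{M!},\qquad W=\prod_{t=1}^nG_t(x_{t-1},x_t).$$

Appendix A constructs a positive unbiased estimate $\hat G_t$ with $\mathbb E\hat G_t^2\le CG_t^2$, using $O(M^3\log 2M)$ operations. Each use of it below is independent.

In the *prior frame*, $m_t$ is the prior law of one individual, $a_t=dm_t/d\lambda_t$, $p_t(u,v)=P_t(u,v)/a_t(v)$ and $\Pi_t=m_t^{\otimes M}$. It gives the first form of the algorithm, a windowed independent particle filter in the sense of [14].

> **Algorithm 1: Crowd Filter, any sensor**
>
> **Input:** $K$, a window length $n$, the prior frame.
>
> **for** $t=0,1,\dots$ and $k=1,\dots,K$ **do**
> - sample $x_t^k\sim H_t^{a_t}$;
> - if $t\ge1$, compute $\hat G_t^k=\hat G_t(x^k_{t-1},x_t^k)$;
> - set $w_t^k=\prod_{s=\max(1,t-n+1)}^t\hat G_s^k$.
>
> **Output:** at each time, $\hat\pi_t\propto\sum_kw_t^k\delta_{x_t^k}$.

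### 2.1 Fitting the frame to the data

Parameter estimation also requires likelihoods at parameter values for which the data are atypical. For this we assume a *log-concave sensor*:

$$0<f_t(1)<\infty\quad\text{and}\quad\log f_t\text{ is concave on tilts.} \tag{A2}$$

The following construction works for any symmetric measures $H_t$ that satisfy (A2).

The function $F_t=f_t^{1/M}$ is quasi-concave and homogeneous of degree one, hence concave. Its gradient at $z$ is the measure $g_t^z=F_t(z)\mu_t^z/z$, so

$$F_t(z')\le g_t^z(z'),\quad\text{with equality at }z'=z. \tag{3}$$

Given measures $g_0,\dots,g_n$, run the forward and backward recursions for one individual, starting from $a_0=b_n=1$:

$$a_t(v)=g_{t-1}\big(a_{t-1}P_t(\cdot,v)\big),\qquad b_{t-1}(u)=g_t\big(P_t(u,\cdot)b_t\big).$$

The number $\Lambda=g_t(a_tb_t)$ is the same for every $t$, and $a_tb_t$ does not depend on $g_t$.

Start with $g_t=g_t^1$. While some $t$ has $F_t(a_tb_t)<e^{-1/M}\Lambda$, replace $g_t$ by $g_t^{a_tb_t}$. This is expectation propagation [17], or iterated assumed density filtering, with the family of i.i.d. laws.

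Each update multiplies $\Lambda$ by less than $e^{-1/M}$. By (A1), $\Lambda$ is within a factor $R^n$ of $\prod_tg_t(1)$. By (3), $g_t(1)\ge F_t(1)$, with equality at the start. Hence there are at most $2Mn\log R$ updates. On termination, set

$$m_t=\frac{a_tb_tg_t}{\Lambda},\qquad p_t(u,v)=\frac{\Lambda P_t(u,v)}{b_{t-1}(u)a_t(v)},\qquad\Pi_t=H_t^{a_tb_t}.$$

This is the *fitted frame*. The recursions and (A1) give (1). Inequality (3) and the stopping rule give (2), because $f_t(a_tb_t\psi)\le\Lambda^Mm_t(\psi)^M$ and $f_t(a_tb_t)\ge\Lambda^M/e$.

The scaling factors cancel along a path. The posterior of $x_{0:n}$ is therefore exactly $W\bigotimes_t\Pi_t/Z$, where $Z$ is the normalizing constant, and

$$p(y_{0:n})=Z\,\Lambda^{-Mn}\prod_tf_t(a_tb_t). \tag{4}$$

We use the fit to guide a particle filter, as in [15].

> **Algorithm 2: Crowd Filter, log-concave sensor**
>
> **Input:** $y_{0:n}$ and $K$. Fit the frame, sample $x_0^k\sim\Pi_0$ and set $w_0^k=1$.
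>
> **for** $t=1,\dots,n$ and, independently, $k=1,\dots,K$ **do**
> - choose $x$ among the particles at time $t-1$, in proportion to their weights;
> - set $\psi=M^{-1}\sum_ip_t(x^i,\cdot)$ and sample $x_t^k\sim H_t^{a_tb_t\psi}$;
> - set $w_t^k=\Pi_t(\psi^\otimes)\,\hat G_t(x,x_t^k)/\psi^\otimes(x_t^k)$.
>
> **Output:** $\hat Z=\prod_t\big(K^{-1}\sum_kw_t^k\big)$, and a final particle chosen in proportion to its weight.

### 2.2 Performance of the Crowd Filter

**Theorem 1.** *Assume (A1). Let the sensors be arbitrary, and let the data be drawn from the model.*

*(a) For all $t\ge n\ge1$,*
$$\mathbb E\,\big\|\pi_t-\mathcal L(X_t\mid Y_{t-n:t})\big\|_{\rm TV}\le C\rho^n.$$

*(b) Run Algorithm 1 with $n=\lceil c\log K\rceil$. For every $t$ and every test function $|\varphi|\le1$, which may depend on the data,*
$$\mathbb E\,|\hat\pi_t(\varphi)-\pi_t(\varphi)|\le CK^{-c}.$$

The proof is in Appendix C. No constant depends on the population size, the state space, the sensor or the time. Because $\varphi$ may depend on the data, part (b) also bounds the expected total variation error of a particle drawn from $\hat\pi_t$.

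**Theorem 2.** *Assume (A1) and (A2), and fix any data sequence.*

*(a) Start the exact filter at time $s$ from two arbitrary laws. For $t>s$, the two filters at time $t$ agree within a factor $\exp(CM^2\rho^{t-s})$. So do the two predictive likelihoods of $y_t$.*

*(b) Algorithm 2 satisfies $\mathbb E\hat Z=Z$ and*
$$\operatorname{Var}(\hat Z/Z)\le(1+C/K)^{n+1}-1.$$

*(c) Let $0<\epsilon<1/2$. Applied to the last $n=O(\log(M/\epsilon))$ observations with $K=O(n/\epsilon^2)$, Algorithm 2 returns a sample within $\epsilon$ of $\pi_t$ in total variation.*

The proof is in Appendix D. By (4), part (b) applies to the likelihood itself.

Now let the transitions $P_t^\theta$, and nothing else, depend on $\theta\in\Theta=[-1,1]^d$, with $d$ fixed. Assume that each $\log P_t^\theta(u,v)$ extends to a holomorphic, $B$-Lipschitz function on the complex $1/B$-neighbourhood of $\Theta$. Constants may now also depend on $d$ and $B$.

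**Theorem 3.** *Assume also (A1) for every $\theta$, and (A2). For $0<\epsilon<1/2$ there is a one-pass algorithm that maintains a polynomial $\hat\ell_t(\theta)$. At step $t\ge1$ it stores $O(\log(Mt/\epsilon))$ observations. Its work and memory, counting oracle calls and one-individual integrals, are polynomial in $M$, $1/\epsilon$ and $\log t$.*

*For every data sequence, with probability at least $1-\epsilon$, the error $e_t(\theta)=\hat\ell_t(\theta)-\log p(y_{0:t}\mid\theta)$ satisfies*

$$|e_t(\theta)-e_t(\theta')|\le\epsilon\big(1+\sqrt t\,|\theta-\theta'|\big)\quad\text{for all }t,\theta,\theta'. \tag{5}$$

*On this event, consider any prior and any time at which*

$$\int e^{\sqrt t\,|\theta-\theta_0|/\sigma}\,p(d\theta\mid y_{0:t})\le2\quad\text{for some }\theta_0\in\Theta,\ \sigma\ge1. \tag{6}$$

*Draw $\theta$ from $q_t\propto e^{\hat\ell_t}\times\text{prior}$, and then draw the state by Theorem 2(c). The resulting pair is within $C\sigma\epsilon$ of $p(\theta,x_t\mid y_{0:t})$ in total variation.*

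The proof is in Appendix E. Condition (6) plays the role of the identifiability assumption in [12]. Drawing from $q_t$ is an explicit $d$-dimensional problem, and its cost is not included in the update cost.

### 2.3 Special cases: counts, hidden types and data association

Suppose each individual in state $u$ independently emits a symbol $j\in\{1,\dots,J\}$ with bounded weight $U_j(u)\ge0$. Suppose the symbol counts $n_j$ have likelihood $\prod_j\ell_j(n_j)$, where each $\ell_j$ is a log-concave sequence without internal zeros. Then

$$f_t(z)=M!\sum_{n_1+\dots+n_J=M}\ \prod_j\ell_j(n_j)\frac{\lambda_t(U_jz)^{n_j}}{n_j!}.$$

Brändén and Huh [5, Theorems 3.14 and 2.30] show that $\sum_ne^{-\nu(n)}w^n/n!$ is log-concave on the positive orthant whenever $\nu$ is M-convex. Separable convex functions on $\{\sum_jn_j=M\}$ are M-convex. So (A2) holds for every observation of positive likelihood.

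The oracle reduces to convolving $J$ sequences of length $M+1$. For finite $E$, all the costs above are then polynomial in $|E|$ and $J$. Three cases are covered.

**Noisy counts:** Let $U_j$ be the indicator of cell $j$. Exact, Poisson, binomial, constant-variance Gaussian and presence/absence readings all qualify. This includes the migration models of [21]. Softmax transitions with bounded features satisfy the hypotheses of Theorem 3, with $R$ and $B$ independent of the number of cells.

**Hidden types:** General $U_j$ give the aggregate hidden Markov models of [22].

**Multi-scan data association:** Use one symbol for each detection, with $\ell_j=(c_j,1,0,0,\dots)$, where $c_j$ is the Poisson clutter intensity at that detection. Add a symbol for "missed", with $\ell\equiv1$. This is the standard tracking likelihood for $M$ targets.

## 3 Examples

These examples show why a new algorithm is needed and what the hypotheses exclude. We report no experiments. Condition (A1) is strong, and our constants grow very rapidly with $R$, so the results concern scaling in $M$, $E$ and $t$ and do not prescribe practical particle numbers.

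### 3.1 Exact counts

Let $E$ have $M$ cells, with uniform transitions and exact counts. A particle propagated by the dynamics matches the observation with probability at most $M!/M^M$. The bootstrap filter and APF therefore need $e^{\Omega(M)}$ particles to obtain one nonzero weight with constant probability.

### 3.2 A bimodal sensor

Let $E=\{0,1\}$, and let each individual flip with probability $1/3$. The sensor reports whether all individuals agree. If it always reports agreement, the filter follows a two-state chain with flip probability $1/(2^M+1)$, and forgetting takes order $2^M$ steps. Thus (A2) cannot be dropped from Theorem 2, although Theorem 1 applies to this sensor.

With no sensor at all, the all-zero and all-one starts remain distinguishable while $3^{-t}\sqrt M$ is large. The order $\log M$ of the forgetting time in Theorem 2 is therefore optimal.

### 3.3 Individuals that do not mix

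Let $E$ be a set of triples from $\{1,\dots,M\}^3$, and let the individuals stay still. In three successive scans, each emits the corresponding coordinate of its triple. Suppose every symbol is seen exactly once in every scan. The likelihood is positive exactly when $E$ contains a perfect three-dimensional matching. Without (A1), approximating the likelihood is thus NP-hard even for the sensors of Section 2.3.

## References

[1] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré*, 1997.

[2] A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. *Combin. Probab. Comput.*, 2011.

[3] I. Beichl and F. Sullivan. Approximating the permanent via importance sampling with application to the dimer covering problem. *J. Comput. Phys.*, 1999.

[4] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

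[5] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.

[6] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré*, 2011.

[7] N. Chopin, F. R. Crucinio, and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. Preprint, 2024.

[8] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré*, 2001.

[9] R. Douc, G. Fort, E. Moulines, and P. Priouret. Forgetting the initial distribution for hidden Markov models. *Stochastic Process. Appl.*, 2009.

[10] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 1981.

[11] Y. B. Erol, L. Li, B. Ramsundar, and S. Russell. The extended parameter filter. In *ICML*, 2013.

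[12] Y. B. Erol, Y. Wu, L. Li, and S. Russell. A nearly-black-box online algorithm for joint parameter and state estimation in temporal models. 2016.

[13] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[14] M. T. Lin, J. L. Zhang, Q. Cheng, and R. Chen. Independent particle filters. *J. Amer. Statist. Assoc.*, 2005.

[15] F. Lindsten, J. Helske, and M. Vihola. Graphical model inference: Sequential Monte Carlo meets deterministic approximations. In *NeurIPS*, 2018.

[16] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.*, 2014.

[17] T. P. Minka. Expectation propagation for approximate Bayesian inference. In *UAI*, 2001.

[18] S. Oh, S. Russell, and S. Sastry. Markov chain Monte Carlo data association for multi-target tracking. *IEEE Trans. Automat. Control*, 2009.

[19] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 2015.

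[20] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 2015.

[21] D. Sheldon, T. Sun, A. Kumar, and T. Dietterich. Approximate inference in collective graphical models. In *ICML*, 2013.

[22] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen. Incremental inference of collective graphical models. arXiv:2006.15035, 2020.

[23] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[24] N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.*, 2013.

[25] J. L. Williams and R. A. Lau. Multiple scan data association by convex variational inference. arXiv:1607.07942, 2016.

[26] Z. Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079, 2026.

# Appendix

## A Permanents of bounded matrices

Estimates related to the next lemma appear in [2, 13, 16, 26], and the estimator follows the idea of [3]. We prove the uniform forms that we need.

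**Lemma 1.** *Let $A$ be an $N\times N$ matrix with entries in $[1/\kappa,\kappa]$, row means $r_i$ and column means $c_j$. With constants depending only on $\kappa$:*

*(a) $\operatorname{per}A/N!\le C\prod_jc_j$.*

*(b) $\log(\operatorname{per}A/N!)\ge\sum_j(c_j-1)-C\sum_j(c_j-1)^2-C\sum_i(r_i-1)^2$.*

*(c) A positive unbiased estimate of $\operatorname{per}A$, with second moment at most $C(\operatorname{per}A)^2$, can be computed in $O(N^3\log2N)$ operations.*

*Proof.* For positive matrices and vectors, let

$$\delta(A)=\max\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}},\qquad d(v,v')=\max\log\frac{v_iv'_k}{v_kv'_i}.$$

Birkhoff's theorem [4] states that $d(Av,Av')\le\tanh(\delta(A)/4)\,d(v,v')$. Multiplying a positive matrix by $A$ on either side therefore contracts its $\delta$ by the same factor.

Let $w_{ij}$ be the permanent of $A$ with row $i$ and column $j$ deleted. We first show that

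$$\delta(w)\le C\,\delta(A)/N. \tag{7}$$

This is immediate for $N\le2$. For larger $N$, put $D=\delta(A)$ and fix $i\ne i'$ and $j\ne j'$. Delete these rows and columns to obtain $A'$, with matrix of minors $w'$. In $w_{ij}$, row $i'$ is either matched to $j'$ or not, so

$$w_{ij}=A_{i'j'}\operatorname{per}A'+S_{i'j'},\qquad S_{i'j'}=\sum_{k,l}A_{i'l}\,w'_{kl}\,A_{kj'}.$$

Since $(N-2)\operatorname{per}A'=\sum_{k,l}A_{kl}w'_{kl}$, the ratio of the first term to the second lies between $e^{-D}/(N-2)$ and $e^D/(N-2)$. The other three entries of this $2\times2$ block of $w$ have the same form, with the same $A'$. Hence the block has $\delta$ at most

$$\tanh(D/4)\,\delta(w')+\frac{4\sinh D}{N-2}.$$

As $\delta(A')\le D\le4\log\kappa$, iterating this bound proves (7).

(a) Normalize the columns to have mean one. For $0<s\le1$, let $A^s_{ij}=1+s(A_{ij}-1)$, and let $\omega_{ij}$ be the minors of $A^s$ divided by $\operatorname{per}A^s$. Since $\delta(A^s)\le Cs$, (7) gives $\delta(\omega)\le Cs/N$.

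Put $T_{ik}=\sum_jA^s_{ij}\omega_{kj}$. Then $T_{ii}=1$, and termwise comparison gives $T_{ik}T_{ki}\ge e^{-\delta(\omega)}T_{ii}T_{kk}$. Thus $T_{ik}+T_{ki}\ge2-\delta(\omega)$, and

$$N\sum_{i,j}\omega_{ij}=\sum_{i,k}T_{ik}\ge N^2\big(1-\delta(\omega)/2\big).$$

Consequently

$$s\frac{d}{ds}\log\operatorname{per}A^s=N-\sum_{i,j}\omega_{ij}\le Cs.$$

Integrate, using $\operatorname{per}A^0=N!$.

(b) By Sinkhorn scaling, there is $\zeta_{ij}=u_i+v_j$ such that $A_{ij}e^{\zeta_{ij}}$ has all row and column means one. Averaging its cross-ratio inequalities over $i',j'$ shows that its entries lie within a factor $e^D$ of one. So $|\zeta_{ij}|\le C$.

The Egorychev–Falikman theorem [10] states that a nonnegative matrix with all row and column means one has permanent at least $N!$. Writing bars for averages over all entries, we get $\log(\operatorname{per}A/N!)\ge-N\bar\zeta$. Boundedness of $\zeta$ gives $1=\overline{Ae^\zeta}\ge\bar A+\overline{A\zeta}+c\,\overline{\zeta^2}$, that is,

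$$-\bar\zeta\ge\bar A-1+\overline{(A-1)\zeta}+c\,\overline{\zeta^2}.$$

In the mixed term we may replace $A-1$ by its orthogonal projection onto matrices of the form $u_i+v_j$. That projection has mean square at most $\overline{(r-1)^2}+\overline{(c-1)^2}$. Completing the square proves (b).

(c) Let $v_j=w_{1j}$ and $u_i=w_{i1}/w_{11}$, so that $w_{ij}$ is within a factor $e^{\delta(w)}$ of $u_iv_j$. Row and column expansions of the permanent give

$$d\big(1/(Av),u\big)\le2\delta(w),\qquad d\big(1/(A^{\mathsf T}u),v\big)\le2\delta(w).$$

The map $\mathcal Sv=1/\big(A^{\mathsf T}(1/(Av))\big)$ thus satisfies $d(\mathcal Sv,v)\le C/N$. It is a strict contraction by Birkhoff's theorem, and $d(1,v)\le C$. So $O(\log2N)$ iterations from the constant vector produce $v'$ with $d(v',v)\le C/N$.

Choose column $j$ with probability $q_j\propto A_{1j}v'_j$, and multiply $A_{1j}/q_j$ by a recursive estimate of $w_{1j}$. This is unbiased. With $q_j^*=A_{1j}w_{1j}/\operatorname{per}A$, we have $|q^*_j/q_j-1|\le C/N$. This step therefore multiplies the relative second moment by at most $\sum_j(q_j^*)^2/q_j\le1+C/N^2$. The product of these factors over $N$ is bounded. ∎

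## B Estimates for a frame

Fix any frame and let $\tau=1-R^{-4}$.

**Lemma 2.** *There is $\gamma_0\in(0,1]$, depending only on $R$, with the following property. Let $\Phi$ map $E$ into a separable Hilbert space, with $\|\Phi\|\le R^4$, and let $V(x)=\|\sum_i\Phi(x^i)\|^2/M$. For $0\le\gamma\le\gamma_0$ and any tilt with $m_t(\psi)=1$,*

$$\Pi_t(\psi^\otimes e^{\gamma V})\le C\exp\big(\gamma M\|m_t(\psi\Phi)\|^2/\tau\big).$$

*Proof.* By monotone convergence, assume the space is finite-dimensional. For a standard Gaussian vector $\xi$,

$$e^{\gamma V(x)}=\mathbb E_\xi\prod_i\exp\big(\sqrt{2\gamma/M}\,\langle\xi,\Phi(x^i)\rangle\big).$$

Applying (2) for each $\xi$ bounds the left side of the lemma by $e\,\mathbb Ee^{\gamma V(X)}$, where the $X^i$ are i.i.d. with law $\psi m_t$.

Put $\mu=m_t(\psi\Phi)$ and $S=M^{-1/2}\sum_i(\Phi(X^i)-\mu)$. Then $V\le M\|\mu\|^2/\tau+\|S\|^2/(1-\tau)$. Also $\mathbb E\|S\|\le R^4$, and the bounded differences inequality gives $\mathbb P(\|S\|>R^4+r)\le e^{-r^2/(2R^8)}$. A small enough $\gamma_0$ completes the proof. ∎

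We measure how far a configuration is from the frame after smoothing it by one transition. Let $V_t^+$ and $V_t^-$ be the functions $V$ of Lemma 2 for

$$\Phi^+(u)=p_{t+1}(u,\cdot)-1\in L^2(m_{t+1}),\qquad\Phi^-(u)=p_t(\cdot,u)-1\in L^2(m_{t-1}).$$

Set $V_0^-=V_n^+=0$ and $V_t=\max(V_t^+,V_t^-)$. Reversing time gives another frame with the same $V_t$, so every estimate below has a reversed form.

Let $Q_t\varphi(x)=\Pi_t(G_t(x,\cdot)\varphi)$ and $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. For $s<t$, let $G_{s,t}$ be the density of $Q_{s,t}$ with respect to $\Pi_t$.

**Lemma 3.** *For $0\le\gamma\le\gamma_0$, and for some $\eta\in(0,1/2]$ depending only on $R$:*

*(a) $\Pi_t(e^{\gamma V_t})\le C$ and $Q_te^{\gamma V_t}\le Ce^{\tau\gamma V_{t-1}}$.*

*(b) $\Pi_t(\log G_t(x,\cdot))\ge-C(1+V_{t-1}(x))$.*

*(c) $Q_{s,t}1\ge e^{-C(t-s+V_s)}$. For $t\ge s+2$,*
$$G_{s,t}(x,x')\ge e^{-C(t-s+V_s(x)+V_t(x'))},\qquad G_{s,s+2}(x,x')\le Ce^{\sqrt{V_s(x)V_{s+2}(x')}}.$$

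*(d) Under $\bigotimes_t\Pi_t$, we have $\mathbb E|\log G_t|\le C$, $\mathbb EW\ge e^{-Cn}$ and $\mathbb EW^{1+\eta}\le C^n$.*

*Proof.* Fix $x$ and let $\psi=M^{-1}\sum_ip_t(x^i,\cdot)$. Then $m_t(\psi)=1$ and $M\|\psi-1\|^2=V_{t-1}^+(x)$, with the norm taken in $L^2(m_t)$. Lemma 1(a) gives

$$G_t(x,x')\le C\psi^\otimes(x'). \tag{8}$$

(a) The first bound is Lemma 2 with the constant tilt, since $m_t(\Phi^\pm)=0$. For the second, note that

$$m_t(\psi\Phi^+)=\int(\psi(u)-1)\big(p_{t+1}(u,\cdot)-R^{-4}\big)\,m_t(du).$$

The kernel $(p_{t+1}-R^{-4})/\tau$ is doubly stochastic, hence a contraction in $L^2$. So $\|m_t(\psi\Phi^+)\|\le\tau\|\psi-1\|$, and likewise for $\Phi^-$. Now apply (8), Lemma 2 and $e^{\gamma V}\le e^{\gamma V^+}+e^{\gamma V^-}$.

(b) Apply Lemma 1(b) to $[p_t(x^i,x'^j)]$ with $x'\sim\Pi_t$. Lemma 2 for the scalar function $p_t(x^i,\cdot)-1$ gives $\mathbb E(r_i-1)^2\le C/M$. The column terms sum to $\sum_j\phi(x'^j)$, where $\phi=(\psi-1)-C(\psi-1)^2$. By Jensen's inequality and (2),

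$$\mathbb E\sum_j\phi(x'^j)\ge-1-M\log m_t(e^{-\phi})\ge-1-CM\|\psi-1\|^2.$$

(c) For the lower bounds, apply Jensen's inequality to the logarithm of the product of the $G_u$. Then use (b), its reversed form, and $\Pi_u(V_u)\le C$.

For the upper bound, let $\psi$ and $\chi$ be the tilts at time $s+1$ given by (8) for $x$ and by its reversed form for $x'$. By (2), $G_{s,s+2}\le Cm_{s+1}(\psi\chi)^M$. Finally, $m_{s+1}(\psi\chi)\le1+\|\psi-1\|\,\|\chi-1\|$.

(d) The first two claims follow from (b), $Q_t1\le C$ and Jensen's inequality. For the third, (8) and (2) give $\Pi_t(G_t(x,\cdot)^2)\le Ce^{V_{t-1}(x)}$. Take $\gamma=\gamma_0/2$ and $\eta=(1-\tau)\gamma$. Hölder's inequality and (a) give

$$\Pi_t\big(G_t^{1+\eta}e^{\gamma V_t}\big)\le\Pi_t(G_t^2)^\eta\,\big(Q_te^{\gamma V_t/(1-\eta)}\big)^{1-\eta}\le Ce^{\gamma V_{t-1}}.$$

Iterate from $t=n$ down to $t=1$, and use $\Pi_0(e^{\gamma V_0})\le C$. ∎

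## C Proof for Theorem 1

We compare two copies of the conditional path, as in [9], and exchange their tails. For paths $X$ and $\tilde X$ with weights $W$ and $\tilde W$, put

$$s_t=G_t(X_{t-1},X_t)\,G_t(\tilde X_{t-1},\tilde X_t),\qquad s_t'=G_t(X_{t-1},\tilde X_t)\,G_t(\tilde X_{t-1},X_t).$$

Given the paths, *mark* each time $t\in\{1,\dots,n\}$ independently with probability $\min(1,s_t'/s_t)$. The product of $W\tilde W$ and the probability that the first mark is at $t$ equals

$$\prod_{u<t}(s_u-s_u')_+\cdot\min(s_t,s_t')\cdot\prod_{u>t}s_u. \tag{9}$$

This expression is unchanged when the two paths are exchanged from time $t$ onward.

**Lemma 4.** *Suppose that under $\mathbb P_0$ the pairs $(X_t,\tilde X_t)$, $0<t<n$, are independent, and both coordinates have marginal law $\Pi_t$. Suppose that $D=d\mathbb P/d\mathbb P_0$ satisfies $\mathbb P(D>e^{C_0n})\le3e^{-n}$, where $C_0$ depends only on $R$. Then $\mathbb P(\text{no mark})\le C\rho^n$.*

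*Proof.* We may assume $n\ge4$. Call $t$ bad if $s_t'/s_t<e^{-r}$. There are at least $n/4$ even times in $[2,n-1]$. Under $\mathbb P_0$ they are bad independently, each with probability at most $C/r$, by Lemma 3(d) and Markov's inequality.

For a large constant $r$, the event that at least half of them are bad has $\mathbb P_0$-probability at most $2^n(C/r)^{n/8}\le e^{-(C_0+1)n}$. Its $\mathbb P$-probability is then at most $4e^{-n}$. Outside that event, the conditional probability of no mark is at most $(1-e^{-r})^{n/8}$. ∎

**Part (a).** Relabel the window as $0,\dots,n$, write $Y=Y_{0:n}$, and use the prior frame.

Under $\mathbb P_0$, let the triples $(Y_t,X_t,\tilde X_t)$ be independent over time. Each $Y_t$ has its true marginal law, and $X_t,\tilde X_t$ are independent draws from $\mathcal L(X_t\mid Y_t)=H_t^{a_t}$. Both therefore have marginal law $\Pi_t=m_t^{\otimes M}$, whatever the sensor.

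Under $\mathbb P$, let $(X,Y)$ follow the model, and let $\tilde X$ be an independent posterior draw given $Y$. The density of $(X,Y)$ with respect to $\mathbb P_0$ is $W$. The density of $Y$ is $Z_Y=\mathbb E_0[W\mid Y]$, and $D=W\tilde W/Z_Y$. We have

$$\mathbb P(Z_Y<e^{-n})=\mathbb E_0\big[Z_Y\mathbf 1\{Z_Y<e^{-n}\}\big]\le e^{-n}.$$

For large $C_1$, Lemma 3(d) also gives

$$\mathbb P(W>e^{C_1n})\le e^{-\eta C_1n}\,\mathbb E_0W^{1+\eta}\le e^{-n}.$$

The same holds for $\tilde W$, so Lemma 4 applies.

By (9), given $Y$, the pairs $(X_0,X_n)$ and $(X_0,\tilde X_n)$ have the same law on the event that a mark occurs. The second pair has conditionally independent coordinates. Hence

$$\mathbb E\,\big\|\mathcal L(X_n\mid X_0,Y)-\mathcal L(X_n\mid Y)\big\|_{\rm TV}\le\mathbb P(\text{no mark})\le C\rho^n.$$

By the Markov property, the full filter is the conditional expectation of $\mathcal L(X_n\mid X_0,Y)$ given all the observations. Convexity of total variation proves (a).

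**Part (b).** Use the window of Algorithm 1, shortened if $t<n$. Given $Y$, its paths are i.i.d. draws from the conditional law under $\mathbb P_0$. Their weights $\hat W$ are unbiased for $W$ and satisfy $\mathbb E_0\hat W^{1+\eta}\le C^n$.

Let $\hat Z(\varphi)=K^{-1}\sum_k\hat W^k\varphi(x_n^k)$, with conditional mean $Z_Y(\varphi)$. Split the weights according to whether they exceed $\sqrt K$. Bounding the variance of the lower part and the mean of the upper part gives, uniformly over $|\varphi|\le1$,

$$\mathbb E\big[|\hat Z(\varphi)-Z_Y(\varphi)|\ \big|\ Y\big]\le K^{-1/4}Z_Y^{1/2}+2K^{-\eta/2}\,\mathbb E_0[\hat W^{1+\eta}\mid Y].$$

Moreover,

$$\left|\frac{\hat Z(\varphi)}{\hat Z(1)}-\frac{Z_Y(\varphi)}{Z_Y}\right|\le\frac{|\hat Z(\varphi)-Z_Y(\varphi)|+|\hat Z(1)-Z_Y|}{Z_Y}.$$

When we average over the data, the denominator cancels the density of $Y$. Together with (a), this bounds the error by $C\rho^n+C^{n+1}K^{-\eta/2}$. Take $n=\lceil c\log K\rceil$ with $c$ small. ∎

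## D Proof for Theorem 2

**Part (a).** Relabel $s,\dots,t$ as $0,\dots,n$. Let $T(x,u)$ be the joint density of $y_{1:n-1}$ and $X_n=u$, given $X_0=x$. We claim that

$$\left|\log\frac{T(x,\tilde u)\,T(\tilde x,u)}{T(x,u)\,T(\tilde x,\tilde u)}\right|\le CM^2\rho^n. \tag{10}$$

First suppose that $\tilde x$ differs from $x$ in one coordinate, and likewise $\tilde u$ from $u$. Replace $H_0$ and $H_n$ by the uniform laws on the rearrangements of $x$ and of $u$. These satisfy (A2), because $z\mapsto\sum_i\log z(x^i)$ is concave. Fit the frame to these measures. Then $G_{0,n}$ has the same cross-ratios as $T$.

Let $\mathbb P_0$ fix the endpoints of the two paths at $(x,u)$ and $(\tilde x,\tilde u)$, and draw all interior configurations independently from the $\Pi_t$. Define $\mathbb P$ by

$$D=\frac{W\tilde W}{\mathbb E_0W\ \mathbb E_0\tilde W}.$$

Changing one coordinate at each end changes a path weight by a factor of at most $R^{16}$. Lemma 3(d) therefore applies to both paths and gives $\mathbb E_0D^{1+\eta}\le C^n$. Markov's inequality verifies the hypothesis of Lemma 4.

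Exchanging the paths at the first mark exchanges $u$ and $\tilde u$. So (9) gives

$$G_{0,n}(x,\tilde u)\,G_{0,n}(\tilde x,u)\ge(1-C\rho^n)\,G_{0,n}(x,u)\,G_{0,n}(\tilde x,\tilde u).$$

By (A1), the cross-ratio is also at least $R^{-4}$, so its logarithm is at least $-C\rho^n$. Interchanging $u$ and $\tilde u$ gives the matching upper bound. A general log cross-ratio telescopes into at most $M^2$ such terms, which proves (10).

Write $\Delta=CM^2\rho^n$. For any initial laws $\mu$ and $\nu$, (10) gives

$$\mu T(u)\,\nu T(\tilde u)\le e^\Delta\,\mu T(\tilde u)\,\nu T(u).$$

Integrating $\tilde u$ against the original $H_n$ compares the filters. Integrating it against $\lambda_n^{\otimes M}$ compares the predicted laws of $X_n$, and hence the predictive likelihoods.

**Part (b).** Use the fitted frame. The next lemma derives uniform bounds from a multiplicative drift, in the spirit of [24]. Put $Z_t=\Pi_0(Q_{0,t}1)$, so that $Z_0=1$ and $Z_n=Z$.

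**Lemma 5.** *We have $Z_{t-1}\le CZ_t$. For $0<\gamma\le\tau\gamma_0/2$ and $s\le t$,*

$$Q_{s,t}e^{\gamma V_t}\le C_\gamma\,\frac{Z_t}{Z_s}\,e^{\gamma V_s},$$

*where $C_\gamma$ depends only on $R$ and $\gamma$.*

*Proof.* Let $1\le\varphi\le e^{\gamma V_t}$ and $\beta_u=Q_{u,t}\varphi$. We first show that, for all $x$ and $x'$,

$$\beta_s(x)\le C_\gamma\,e^{\gamma V_s(x)+CV_s(x')}\,\beta_s(x'). \tag{11}$$

For a level $r$ chosen below, put $B_u=\sup\beta_ue^{-\gamma V_u}$ and $I_u=\Pi_u(\beta_u\mathbf 1\{V_u\le r\})$. Split $\beta_u=Q_{u,u+2}\beta_{u+2}$ according to whether $V_{u+2}>r$. On that set, use Lemma 3(a) with exponent $\gamma/\tau$. On its complement, use Lemma 3(c) and $\sqrt{rV}\le\gamma V+r/(4\gamma)$. This gives

$$B_u\le\varepsilon_rB_{u+2}+Ce^{r/(4\gamma)}I_{u+2},\qquad\varepsilon_r=Ce^{-(\gamma/\tau-\gamma)r}.$$

Since $B_t$ and $B_{t-1}$ are at most $C$, iterating $J=\lfloor(t-s)/2\rfloor$ times yields

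$$B_s\le C\varepsilon_r^J+Ce^{r/(4\gamma)}\sum_{j=1}^J\varepsilon_r^{j-1}I_{s+2j}.$$

The lower bounds in Lemma 3(c) give, with $C_1$ independent of $r$,

$$I_{s+2j}\le e^{C_1(2j+r+V_s(x'))}\beta_s(x'),\qquad1\le e^{C_1(2J+1+V_s(x'))}\beta_s(x').$$

Choose $r$ so that $\varepsilon_re^{2C_1}\le1/2$. Summing the geometric series proves (11).

Next let $\alpha_t$ be the density of $\Pi_0Q_{0,t}$ with respect to $\Pi_t$, and let $\nu_t=\alpha_t\Pi_t/Z_t$. The reversed form of (11), with $\varphi=1$, applies to $\alpha_t$. Multiply it by $e^{-CV_t(x')}$ and integrate $x'$ against $\Pi_t$. Since $\Pi_t(e^{-CV_t})\ge c$ by Jensen's inequality, we get $\alpha_t\le C_\gamma Z_te^{\gamma V_t}$. Thus

$$\nu_t(e^{\gamma V_t})\le C_\gamma\Pi_t(e^{2\gamma V_t})\le C_\gamma.$$

In particular $\nu_t(V_t)\le C$, so Lemma 3(c) gives $Z_t/Z_{t-1}=\nu_{t-1}(Q_t1)\ge c$.

Finally, take $\varphi=e^{\gamma V_t}$ in (11), and integrate $x'$ in the same way against $\nu_s$. The lemma follows from $\nu_s(\beta_s)=(Z_t/Z_s)\,\nu_t(e^{\gamma V_t})$. ∎

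We now bound the variance by the expansion of [6]. Given its ancestor $x$, a new particle $x'$ and its weight $w$ satisfy, for $\varphi\ge0$,

$$\mathbb E[w\varphi(x')]=Q_t\varphi(x),\qquad\mathbb E[w^2\varphi(x')]\le CQ_t\varphi(x).$$

The inequality uses Lemma 1(c), (8) and $\Pi_t(\psi^\otimes)\le e$. Let $\bar w_s$ be the mean weight at time $s$, and define

$$\Gamma_t(\varphi)=\Big(\prod_{s<t}\bar w_s\Big)\frac1K\sum_kw_t^k\varphi(x_t^k),\qquad S_t(\varphi,\chi)=\mathbb E\,\Gamma_t(\varphi)\Gamma_t(\chi).$$

The conditional mean of $\Gamma_t(\varphi)$ is $\Gamma_{t-1}(Q_t\varphi)$, so $\hat Z=\Gamma_n(1)$ is unbiased. Separating equal from distinct particle indices gives, for nonnegative functions,

$$S_t(\varphi,\chi)\le S_{t-1}(Q_t\varphi,Q_t\chi)+\frac CKS_{t-1}\big(1,Q_t(\varphi\chi)\big),$$

$$S_0(\varphi,\chi)\le\Pi_0(\varphi)\Pi_0(\chi)+\frac1K\Pi_0(\varphi\chi).$$

Expand $S_n(1,1)$ using these inequalities, and call each choice of a second term a *merge*. The term with no merges is $Z^2$.

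Fix $\gamma=\tau\gamma_0/2$. Suppose the pair of functions at time $t$ is $(1,\chi)$, with

$$\chi\le A\,(Z/Z_t)^2e^{\tau\gamma V_t}. \tag{12}$$

This holds at $t=n$ with $A=1$. Carry the pair back to time $s$ without merging. Apply Lemma 5 with exponent $(1-\tau)\gamma$ to the first function and $\tau\gamma$ to the second. The product of the two bounds is $CA(Z/Z_s)^2e^{\gamma V_s}$.

A merge at $s\ge1$ now restores (12) at time $s-1$, with $CA$ in place of $A$. This follows from Lemma 3(a) and $Z_{s-1}\le CZ_s$. At $s=0$, both possible final integrals are at most $CAZ^2$, again by Lemma 3(a).

A term with $j\ge1$ merges is therefore at most $(C/K)^jZ^2$. Summing over the subsets of $\{0,\dots,n\}$ proves (b).

**Part (c).** Start the window at $s=\max(0,t-n)$, with individuals drawn i.i.d. from $\lambda_s$. By (a), the window filter $\pi'$ is within $\epsilon/2$ of $\pi_t$. Unbiasedness of $\Gamma$ shows that the output $X$ satisfies $\mathbb E[(\hat Z/Z)\mathbf 1_A(X)]=\pi'(A)$ for every measurable $A$. Its law is thus within $\mathbb E|\hat Z/Z-1|$ of $\pi'$. By (b), this is at most $\epsilon/2$. ∎

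## E Proof for Theorem 3

We accumulate polynomial approximations of the log-likelihood increments. The extended parameter filter [11] does this along particle paths, whereas here the states are integrated out. Let $\hat\ell_0=0$, and for $t\ge1$ put $\epsilon_t=\epsilon/(20t^2)$.

**Window.** Take $n=\min\big(t,\lceil C\log(M/\epsilon_t)\rceil\big)$. Let $\mathcal Z_{s:t}(\theta)$ be the likelihood of $y_{s:t}$ when the individuals start i.i.d. from $\lambda_s$. By Theorem 2(a),

$$L_t=\log\mathcal Z_{t-n:t}-\log\mathcal Z_{t-n:t-1}$$

is uniformly within $\epsilon_t$ of $\log p(y_t\mid y_{0:t-1},\theta)$.

**Interpolation.** Each of these two likelihoods is a positive mixture of products of at most $Mn$ factors $P^\theta$. Move from a real $\theta'\in\Theta$ to a complex $\theta$ within distance $1/(2BMn)$. Each product is multiplied by some $e^\zeta$ with $|\zeta|\le1/2$, so $|\mathcal Z(\theta)/\mathcal Z(\theta')-1|<2/3$. Hence $L_t$ is holomorphic on that neighbourhood, and $|L_t-L_t(0)|\le CMn$ there.

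It follows that the nonconstant tensor Chebyshev coefficients of $L_t$ are at most $CMn\,e^{-c|\alpha|/(Mn)}$ in absolute value. The interpolation error is at most twice the sum of the omitted absolute coefficients [23, Chapters 4 and 8, applied in each coordinate]. Interpolation at Chebyshev nodes, with degree $D=O(Mn\log(M/\epsilon_t))$ in each variable, therefore has error at most $\epsilon_t$.

Each coefficient of the interpolant is a linear combination of the node values whose weights have absolute sum at most $2^d$.

**Estimating logarithms.** We use a Taylor expansion, as in [7], to remove almost all of the bias of the logarithm. For each node and each of the two likelihoods $\mathcal Z$, take the median $Z_*$ of $O(\log(D/\epsilon_t))$ pilot estimates from Algorithm 2. By Theorem 2(b), all the medians at step $t$ lie in $[3\mathcal Z/4,5\mathcal Z/4]$, except with probability $\epsilon_t$. Condition on pilot values that succeed at every step. This excludes probability less than $\epsilon/2$.

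Take fresh independent unbiased estimates $\hat{\mathcal Z}_1,\dots,\hat{\mathcal Z}_J$, each of relative variance at most $v\le1/16$. Estimate $\log\mathcal Z$ by

$$\log Z_*-\sum_{j=1}^J\frac1j\prod_{i\le j}\big(1-\hat{\mathcal Z}_i/Z_*\big).$$

Each factor has mean at most $1/3$ in absolute value, variance at most $2v$ and second moment at most $1/4$. The bias is thus at most $3^{-J}$. The $j$th product has variance at most $2jv\,4^{1-j}$, so the estimate has variance at most $8v$.

Interpolate the resulting estimates of $L_t$, and add the interpolant to $\hat\ell_{t-1}$. With $J=O(\log(D/\epsilon_t))$, the interpolated bias is at most $\epsilon_t$. The window, interpolation and bias errors then total at most $3\sum_t\epsilon_t<\epsilon/4$ in supremum norm.

**Accumulated noise.** Apart from a constant, the remaining error is $\sum_{s\le t}\xi_s$, where the $\xi_s$ are independent centred random polynomials. Define a Hilbert norm on Chebyshev expansions by

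$$\Big\|\sum_\alpha c_\alpha T_\alpha\Big\|^2=\sum_\alpha c_\alpha^2\prod_i(1+\alpha_i)^6.$$

Since $|T_k'|\le k^2$ on $[-1,1]$, Cauchy–Schwarz gives $\operatorname{Lip}(\xi)\le C\|\xi\|$. Also $\mathbb E\|\xi_t\|^2\le C(D+1)^{7d}v$. Choose

$$v=\frac{c\,\epsilon^3}{(D+1)^{7d}\log^2(t+1)}.$$

The Hájek–Rényi–Chow inequality for the submartingale $\|\sum_{s\le t}\xi_s\|^2$ gives

$$\mathbb P\Big(\exists t:\ \operatorname{Lip}\Big(\sum_{s\le t}\xi_s\Big)>\epsilon\sqrt t\Big)\le C\sum_t\frac{\mathbb E\|\xi_t\|^2}{\epsilon^2t}\le\frac\epsilon2.$$

This proves (5). By Theorem 2(b), each run needs $K=O(n/v)$ particles. All of $n$, $D$, $J$ and $1/v$ are polynomial in $M$, $1/\epsilon$ and $\log t$, which proves the cost bound.

**The posterior.** We may assume $\sigma\epsilon\le1$. Put $U=\sqrt t\,|\theta-\theta_0|/\sigma$ and $\zeta=e_t(\theta)-e_t(\theta_0)$. By (5), $|\zeta|\le\sigma\epsilon(1+U)$, so convexity gives $|e^\zeta-1|\le\sigma\epsilon\,e^{1+U}$.

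The law $q_t$ is the true parameter posterior reweighted by $e^\zeta$. By (6), their total variation distance is at most $\mathbb E|e^\zeta-1|\le2e\sigma\epsilon$, where the expectation is under the true posterior. Drawing the state by Theorem 2(c) adds at most $\epsilon$. ∎
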